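# Federated Nonnegative Matrix Factorization: Communication Lower Bounds and an Optimal Rank Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated matrix factorization algorithms exchange messages whose size does not depend on the number $N$ of data samples. For principal component analysis and K-means, near-optimal models can be found with a total communication that is also essentially independent of $N$. We prove that this is impossible for nonnegative matrix factorization (NMF), even with unlimited computation and interaction. Any finite approximation ratio at rank $K$ requires $\Omega(NK)$ uplink bits, already for two clients and $K=3$. We then determine how much is saved by allowing extra factors. Let $\delta$ be the target relative residual and let $T=\min\{N,1/\delta\}$. For a fixed integer $r$ and a rank budget between $rK$ and $(r+1-\gamma)K$, where $\gamma>0$ is any constant, the optimal cost is $T^{1/r\pm o(1)}$ bits, up to factors polynomial in the other dimensions. Polylogarithmic communication is possible exactly when the rank is inflated by a factor of order $\log T/\log\log T$. For $r\ge2$ the difficulty comes from heterogeneity, since rank $2K$ suffices when the samples are split at random.

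## I. Introduction

Nonnegative matrix factorization is a basic model for clustering, topic discovery and spectral unmixing. Given data $X=[x_1,\ldots,x_N]\in\mathbb R_+^{M\times N}$, the problem is

$$
F_K^\star=\inf\big\{\|X-WH\|_F^2:\ W\in\mathbb R_+^{M\times K},\ H\in\mathbb R_+^{K\times N}\big\}.\tag{1}
$$

In the federated formulation of Wang and Chang [1], the columns of $X$ are divided among $P$ clients in an arbitrary, possibly non-i.i.d., way. The dictionary $W$ is shared, each client keeps its part of $H$, and the cost is the uplink traffic to a server. Their algorithms FedMAvg and FedMGS upload $MK$ and $MK+K^2$ numbers per sampled client and round, however many samples the client holds.

The guarantees in [1] concern stationarity. Stationarity alone does not give a good fit, since $(W,H)=(0,0)$ is stationary for (1). We therefore ask how much communication is needed to obtain a model that fits the data as well as the centralized one.

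### A. Related Works

Work on distributed and federated NMF has studied stationarity [1], [2], sketched updates [3], and the cost of one iteration [4]. For PCA, $O(PMK+P\,\mathrm{poly}(K/\epsilon))$ words give a $(1+\epsilon)$-approximation, and the known lower bounds are of order $PMK$ [5], [6]. For K-means, coresets similarly remove the dependence on $N$ [7]. Coresets also give an approximation scheme for rank-one NMF [8]. We know of no earlier lower bound for computing the dictionary in (1) that grows polynomially with $N$.

The closest results concern other problems. Kane, Livni, Moran and Yehudayoff [9] prove that proper distributed learning can require nearly the whole sample. We borrow their device of letting each sample eliminate one candidate model and reducing from set disjointness. An exponent $1/r$ appears in [9], [10] when the number of *rounds* is limited to $r$, whereas our bounds allow any number of rounds. A similar exponent governs approximate set cover in streams [11], [12]. There the candidate sets are distributed, while here the constraints are.

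Our protocol follows the sample-and-remove pattern of bicriteria clustering [13]. Our rank-three instance uses the nested polygon view of NMF [14]. Planar gadgets with many nested triangles were used for running-time lower bounds in [15]. Zero-pattern arguments are standard in reductions to nonnegative rank [16].

### B. Contributions

1. **Exact rank.** Any finite approximation ratio requires $\Omega(NK)$ bits (Theorem 1). On the hard instances, uploading the entire dataset is optimal up to a logarithmic factor.

2. **Extra factors.** With at most $(r+1-\gamma)K$ factors, $T^{1/r-o(1)}$ bits are necessary (Theorem 2). The main tool is an encoding of hitting set into nonnegative rank (Lemma 1). It preserves approximation ratios and tolerates noise, and its number of rows does not depend on the number of sets.

3. **A matching protocol.** With $rK$ factors, about $T^{1/r}$ sampled columns suffice, also for noisy data (Theorem 3). With a random split and $2K$ factors, the polynomial dependence on $T$ disappears.

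**Synopsis:** Section II defines the model. Section III states the lower bounds, and Section IV gives the protocol. Section V concludes. The proofs are in the appendices.

**Notation:** We write $[n]=\{1,\ldots,n\}$. The nonnegative rank $\operatorname{rank}_+(X)$ is the least inner dimension of a factorization $X=WH$ with $W,H\ge0$. Columns of $W$ are called *factors*. For a family $\mathcal F$ of nonempty sets, $\tau(\mathcal F)$ is the least size of a set meeting every member. The symbol $\tilde O$ hides factors polylogarithmic in $M,N,P,r,1/\delta$.

## II. Federated NMF and Its Communication Cost

### A. Protocol Model

Let $X=[X_1,\ldots,X_P]$, where client $p$ holds $X_p$. The entries are nonnegative integers of at most $b$ bits. Define

$$
\ell_W(x)=\min_{h\ge0}\|x-Wh\|_2^2,\qquad F(W)=\sum_{j=1}^N\ell_W(x_j).
$$

Given a rank budget $R\ge K$, the server must output $W\ge0$ with at most $R$ columns such that, with probability at least $2/3$,

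$$
F(W)\le(1+\epsilon)F_K^\star+\delta\|X\|_F^2.\tag{2}
$$

The clients can then compute their coefficients locally. Throughout, $T=\min\{N,1/\delta\}$, with $T=N$ when $\delta=0$.

Clients communicate only with the server, which decides who speaks next. The *cost* is the worst-case total number of uplink bits. Downlink messages, rounds, computation and shared randomness are free.

An *$(R,\delta)$-protocol* is required to satisfy (2) only when $\operatorname{rank}_+(X)\le K$. In that case $F_K^\star=0$, so lower bounds for such protocols hold for every finite $\epsilon$.

### B. Results Used in the Proofs

The server has no input, so anyone who sees the uplink bits and the shared randomness can simulate it. A protocol is therefore a blackboard protocol of the same cost. Facts 1 and 2 refer to public-coin blackboard protocols with error at most $1/3$.

**Fact 1** (tribes [17]; see [18] for general fan-ins). Let $n\ge2$. Player $p\in\{1,2\}$ holds sets $A_{p,1},\ldots,A_{p,J}\subseteq[n]$. Deciding whether $A_{1,j}\cap A_{2,j}\ne\emptyset$ for every $j$ requires $\Omega(Jn)$ bits.

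**Fact 2** (disjointness [19], [20]). Each of $P\ge2$ players holds a subset of $[n]$. Distinguishing pairwise disjoint sets from sets with a common element requires $\Omega(n/P)$ bits.

**Fact 3** (generalized hexagons [21]). For every prime $\pi$ there is a $(\pi+1)$-regular bipartite graph of girth 12 with $(\pi^6-1)/(\pi-1)$ vertices on each side.

## III. Communication Lower Bounds

### A. Factorization at the Exact Rank

**Theorem 1.** *Let $K$ be a positive multiple of 3, and let $M=2K$, $N\ge3K$ and $P=2$. For entries of $b=O(\log N)$ bits, every $(K,0)$-protocol has cost $\Omega(NK)$.*

**Proof:** See Appendix A.

These datasets have only $O(NK\log N)$ bits in total. Rank three is also the first hard case. If $\operatorname{rank}_+(X)\le2$, each client can upload at most two extreme columns that generate all its data.

### B. Factorization with Extra Factors

A natural response to Theorem 1 is to overparameterize and to accept a small residual. The next theorem limits both remedies.

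**Theorem 2.** *There is an absolute constant $c$ such that the following hold for data with integer entries at most $M$.*

*(a) Fix an integer $r\ge1$ and $\gamma\in(0,1]$. For all sufficiently large $T$ there are $M,K\le(\log T)^c$ such that, with $P=r+1$ clients and $R\le(r+1-\gamma)K$, every $(R,\delta)$-protocol has cost at least*

$$
T^{\,1/r-O(1/\log\log T)}.
$$

*(b) For all sufficiently large $T$ and every integer $1\le r\le\log T/(c\log\log T)$, there are $M,K,P\le(\log T)^c$ such that every $(rK,\delta)$-protocol has cost at least $T^{1/(3r)}$.*

**Proof:** See Appendix B.

**Remark 1.** One round of FedMAvg or FedMGS at rank $K$ uploads at most $P(MK+K^2)$ numbers. Suppose that each number has $\mathrm{polylog}(1/\delta)$ bits and that $N\ge1/\delta$. By Theorem 2(a), reaching relative residual $\delta$ then takes $\delta^{-1+o(1)}$ rounds in the worst case, even on exactly factorizable data. No choice of local update numbers, step sizes, drift correction or local solver avoids this.

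**Remark 2.** The planted factorizations in Theorem 2 are binary, so the bounds persist under the box constraints $0\le W,H\le1$. For $\delta=0$, both theorems hold for any nonnegative loss that vanishes exactly when $X=WH$, such as the generalized Kullback–Leibler divergence.

## IV. Federated NMF by Capped Sampling

### A. The Algorithm

The algorithm builds $r$ dictionaries in turn. Each minimizes a sampled estimate of a capped loss. Samples whose loss exceeds the cap pass to the next round, where the cap is larger.

Let $\epsilon,\delta\in(0,1)$ and $X\ne0$. Let $\mathcal N$ be the set of matrices in $[0,1]^{M\times K}$ whose entries are multiples of $\xi=1/\lceil24M/\delta\rceil$, and put

$$
F_{\mathcal N}=\min_{W\in\mathcal N}F(W),\qquad \kappa=64r^2\epsilon^{-2}\ln(20r|\mathcal N|).
$$

> **Algorithm 1: Capped sampling**
>
> **Input:** a guess $\Lambda>0$ for $F_{\mathcal N}$, positive weights $\mu_j$ summing to one, and levels $0<\theta_1\le\cdots\le\theta_r$. Set $\Delta=\Lambda/\kappa$ and $S_1=[N]$.
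>
> **For** round $i=1,\ldots,r$:
>
> 1. **Client side:** Upload each $x_j$, $j\in S_i$, independently with probability $p_j=\min\{1,\theta_i\mu_j/\Delta\}$.
> 2. **Server side:** Broadcast a minimizer $W_i\in\mathcal N$ of
> $$Y_i(W)=\sum_{j\text{ uploaded in round }i}p_j^{-1}\min\{\ell_W(x_j),\theta_i\mu_j\}.$$
> 3. **Client side:** Set $S_{i+1}=\{j\in S_i:\ell_{W_i}(x_j)>\theta_i\mu_j\}$.
>
> **Output:** $[W_1,\ldots,W_r]$.

The full protocol runs Algorithm 1 for logarithmically many guesses $\Lambda$ and keeps the best output.

### B. Communication Analysis

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$ and let $X$ be any data matrix.*

*(a) For every integer $r\ge1$ and every split of the columns, (2) can be achieved with $R=rK$ in $O(r)$ rounds at cost*

$$
\tilde O\big(T^{1/r}\,r^4\epsilon^{-2}M^2Kb+P(b+r)\big).
$$

*(b) If each column is assigned to an independent uniformly random client, (2) can be achieved with $R=2K$ at cost $\tilde O(P\epsilon^{-2}M^2Kb)$. Here the success probability is over the assignment.*

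**Proof:** See Appendix E.

Theorems 2 and 3(a) together give the trade-off.

**Corollary 1.** *Fix $\epsilon\in(0,1)$, and consider instances in which $M,K,P,b,\log N$ and $\log(1/\delta)$ are at most $(\log T)^c$.*

*(a) For fixed $r,\gamma$ and $rK\le R\le(r+1-\gamma)K$, the optimal worst-case cost of (2) is $T^{1/r\pm o(1)}$.*

*(b) Cost $\mathrm{polylog}(T)$ is achievable with $R/K=O(\log T/\log\log T)$, and is not achievable with $R/K=o(\log T/\log\log T)$.*

The exponent is thus a step function of $R/K$. Rank $1.99K$ has the same exponent as rank $K$, while rank $2K$ halves it.

**Remark 3.** The number $r+1$ of clients in Theorem 2(a) is minimal when $R\ge rK$. If $P\le r$, each client can upload its best dictionary in $\mathcal N$, and the server can concatenate them. The theorems also quantify the effect of heterogeneity. With three clients and rank $2K$, a random split costs $\mathrm{polylog}(T)$ bits in the regime of Corollary 1, while a worst-case split costs $T^{1/2\pm o(1)}$ bits.

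**Remark 4.** Algorithm 1 serves to identify the optimal communication. It uploads raw columns, and its server step takes exponential time.

## V. Conclusion

Unlike PCA and K-means, federated NMF can require communication proportional to the size of the data. Extra factors reduce the cost at a rate whose exponent we have determined. The lower bounds are worst-case, and the constant $c$ in Theorem 2 is large. It remains open whether Theorem 2(a) holds with $M$ and $K$ independent of $T$, and which structural assumptions on the data remove the dependence on $N$.

## Appendix A: Proof of Theorem 1

**A family of triangles.** Identify a point $(x,y)$ of the plane with $(x,y,1)$. Define the injective linear map

$$
B(x,y,z)=(2z-x,\ 2z+x,\ y,\ 3z-y,\ 8y+z-8x,\ 8y+z+8x).
$$

A nonzero vector $v$ satisfies $Bv\ge0$ exactly when it is a positive multiple of a point of the polygon

$$
Q=\{|x|\le2,\ 0\le y\le3,\ |x|\le y+1/8\}.
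$$

For $|s|<1$ define the linear forms

$$
\psi_s^-=(1+s)y+x-sz,\qquad \psi_s^+=(1-s)y-x+sz,
$$

$$
\varphi_s=(2-s^2)z+sx/2-(1-s^2)y.
$$

Expanding gives

$$
\varphi_s=(2-s)(z+x/2)-(1-s)\psi_s^-=(2+s)(z-x/2)-(1+s)\psi_s^+.\tag{3}
$$

The three forms are nonnegative exactly on the cone over the triangle $\mathcal T_s$ with vertices

$$
(s,0),\qquad \Big(-2,\tfrac{2+s}{1+s}\Big),\qquad \Big(2,\tfrac{2-s}{1-s}\Big).
$$

For $0\le s\le1/8$, this triangle lies in $Q$ and contains the three *anchors* $(-1,1)$, $(1,1)$ and $(0,1/8)$.

**Every nested triangle has a parameter.** We claim that if a triangle in $Q$ contains the anchors, then $\varphi_s\ge0$ on it for some $|s|\le1/4$.

Such a triangle has a vertex $v_-$ with $x\le-1$, a vertex $v_+$ with $x\ge1$, and a vertex $v_0=(s,y_0)$ with $y_0\le1/8$. Since $v_0\in Q$, we have $|s|\le1/4$, so the three vertices are distinct.

We have $\psi_s^-(v_0)=(1+s)y_0\ge0$ and $\psi_s^-(v_+)>0$. The anchor $(-1,1)$ is a zero of $\psi_s^-$, and it is a convex combination of the vertices with positive weight on $v_-$. Hence $\psi_s^-(v_-)\le0$, and (3) gives $\varphi_s(v_-)\ge0$. By symmetry, $\varphi_s(v_+)\ge0$. Finally, $\varphi_s(v_0)=2-s^2/2-(1-s^2)y_0>0$. This proves the claim.

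**Samples that exclude parameters.** For $-1/3\le\sigma<\sigma'\le1/3$, put

$$
v(\sigma,\sigma')=\big(-2(\sigma+\sigma'),\ 2+\sigma\sigma',\ 1+\sigma\sigma'\big).
$$

This vector satisfies $Bv\ge0$, and at this vector

$$
\varphi_s=(s-\sigma)(s-\sigma'),\qquad \psi_s^{\pm}=2\mp s+\sigma\sigma'\pm2(\sigma+\sigma').\tag{4}
$$

For $0\le s\le1/8$, both $\psi_s^\pm$ are positive. So the vector lies in the cone over $\mathcal T_s$ exactly when $s\notin(\sigma,\sigma')$.

Let $s_i=i/(8n)$. Define two *guards* $v(-1/3,s_1)$ and $v(s_n,1/3)$, and $n$ *tests* $t_i=v(s_{i-1},s_{i+1})$, $i\in[n]$. Consider a matrix whose nonzero columns are the images under $B$ of the anchors, the guards and some of the tests. We show that its nonnegative rank is 3 if and only if some test is absent.

If $t_i$ is absent, the images of the vertices of $\mathcal T_{s_i}$ generate all columns. Conversely, the anchors are linearly independent, so any three generating factors lie in the range of $B$. They therefore define a triangle in $Q$ whose cone contains all the data. The claim and (4) give $|s|\le1/4$ outside the open intervals of all guards and tests present. The intervals of the guards and all $n$ tests cover $(-1/3,1/3)$, so some test is absent.

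**The reduction.** Put $J=K/3$ and $n=\lfloor(N-K-2)/2\rfloor$, so that $n\ge\max\{2,N/6\}$. Given an instance of Fact 1, form a matrix with $J$ blocks of six rows and the following columns.

- For each block and each anchor, client 1 holds a column equal to the anchor's image in that block and zero elsewhere.
- For each guard, client 1 holds a column equal to its image in every block.
- For each $i\in[n]$, client $p$ holds a column whose block $j$ is zero if $i\in A_{p,j}$, and is $Bt_i$ otherwise.

Add a zero column if needed to reach $N$ columns. Multiplying by $192n^2$ makes all entries integers of $O(\log N)$ bits.

The anchor columns force three factors supported in each block, and these exhaust the budget $K$. Thus $\operatorname{rank}_+(X)\le K$ if and only if every row block has nonnegative rank 3. This holds if and only if $A_{1,j}\cap A_{2,j}\ne\emptyset$ for every $j$.

Run a $(K,0)$-protocol, and let each client report whether the output generates all its columns. This solves the problem of Fact 1 with two extra bits. The cost is therefore $\Omega(Jn)=\Omega(NK)$. ∎

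## Appendix B: Proof of Theorem 2

We use two lemmas, proved in Appendices C and D.

**Lemma 1.** *Let $U$ be a set of size $u\ge2$. There are integers $d\ge1$, $D=ud$ and $M=uD\le64u^{17}$, and a matrix $X_L\in\{0,\ldots,u-1\}^{M\times D}$ for each nonempty $L\subseteq U$, with the following properties. For every nonempty family $\mathcal F$ of such sets, write $X_{\mathcal F}=[X_L]_{L\in\mathcal F}$.*

*(i) $X_{\mathcal F}$ is a product of two binary matrices with inner dimension at most $\tau(\mathcal F)D+d$.*

*(ii) If $W,H\ge0$ have inner dimension $R$ and all entries of $X_{\mathcal F}-WH$ have absolute value at most $M^{-7}$, then $R\ge\tau(\mathcal F)D-d$.*

**Lemma 2.** *Let $r,t,q$ be positive integers and $\eta\in(0,1]$, with $q\ge2(r+1)^3/\eta$. Put*

$$
\omega=4q^2/\eta,\qquad m=\lceil\omega^2t\ln q\rceil,\qquad n=\big\lfloor\tfrac14\big(\tfrac q{2r}\big)^t\big\rfloor.
$$

*Let $\nu=r$ if $t\ge(2r+2)\ln(4\omega)$, and let $\nu=\lfloor\omega\rfloor$ otherwise. On $U=[m]\times[q]$ there are sets $C_1,\ldots,C_n$ of size $m$ and a family $\mathcal L$ of nonempty sets such that*

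*(i) each $L\in\mathcal L$ is disjoint from at most $\nu$ of the $C_i$;*

*(ii) $\tau(\mathcal L)>(r+1-\eta)m$;*

*(iii) $|\mathcal L|\le3mq\,\big((r+1)q^r/\eta\big)^t$.*

**The instance.** Apply Lemma 2 with $\eta=\gamma/2$, and apply Lemma 1 to its ground set. Put $P=\nu+1$ and $K=mD+d=(mu+1)d\le M$. We will choose $q$ and $t$ so that

$$
P|\mathcal L|M^{17}\le T.\tag{5}
$$

Given an instance $A_1,\ldots,A_P\subseteq[n]$ of Fact 2, client $p$ holds the matrices $X_L$ for $L$ in

$$
\mathcal F_p=\{L\in\mathcal L:\ L\cap C_i\ne\emptyset\text{ for all }i\in A_p\}.
$$

By (5), the clients can pad their data with zero columns to fixed sizes totalling $N$. Also $\|X\|_F^2\le P|\mathcal L|M^3$, so $\delta\|X\|_F^2\le M^{-14}$.

Run an $(R,\delta)$-protocol with $R\le(r+1-\gamma)K$. Each client then reports whether $\ell_W(x)\le M^{-14}$ for all its columns.

**A common element.** If $i$ lies in every $A_p$, then $C_i$ meets every set held by any client. Lemma 1(i) gives $\operatorname{rank}_+(X)\le K$. So all reports are positive with probability at least $2/3$.

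**Disjoint sets.** Each $L\in\mathcal L$ misses at most $\nu$ of the $C_i$, and each index belongs to at most one client. Since $P=\nu+1$, some client holds $X_L$. If all reports were positive, Lemmas 1(ii) and 2(ii) would give

$$
R>\big((r+1-\gamma/2)mu-1\big)d\ge(r+1-\gamma)K.
$$

The last step uses $\gamma mu/2\ge\gamma q/2\ge r+2$. This contradicts the rank budget, so some report is negative.

By Fact 2, the protocol has cost at least $\Omega(n/P)-P$.

**Choice of parameters.** For (a), take $q=\lceil\ln T\rceil$. For (b), take $\gamma=1$ and $q=\lceil\ln T\rceil^4$. In both cases the condition on $q$ in Lemma 2 holds for large $T$. Let $t$ be the largest integer with

$$
\big(2(r+1)q^r/\gamma\big)^t\le Tq^{-c_0}.\tag{6}
$$

Then $t\ln q\le q$, and $\omega\le q^3$ for large $T$. Hence $m\le q^7$, $P\le q^3+1$ and $M\le64q^{136}$. A sufficiently large absolute constant $c_0$ therefore ensures (5), and $M,K,P\le(\log T)^{O(1)}$.

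In case (a), $t=(\ln T-O(\ln q))/(r\ln q+O(1))$. This exceeds $(2r+2)\ln(4\omega)$ for large $T$, so $P=r+1$. Moreover,

$$
\ln n\ge t(\ln q-\ln 2r)-O(1)=\big(1/r-O(1/\ln q)\big)\ln T.
$$

In case (b), $2(r+1)\le q^{1/3}$ for large $T$, so the base in (6) is at most $q^{4r/3}$. Maximality of $t$ gives

$$
\big(\tfrac q{2r}\big)^t\ge q^{2t/3}\ge T^{1/(2r)}q^{-c_0}.
$$

The bound on $r$ gives $T^{1/(6r)}\ge(\log T)^{c/6}$, which exceeds any prescribed power of $q$ when $c$ is large. Hence $t\ge1$ and $\Omega(n/P)-P\ge T^{1/(3r)}$. ∎

## Appendix C: Proof of Lemma 1

We place $D$ copies of the hitting set instance on the points of an incidence structure. The copies share $d$ factors. We show that, apart from a total saving of $d$, each copy must pay for a hitting set of its own.

**Sites and lines.** Take the graph of Fact 3 for a prime $\pi\in[u^3,2u^3]$. It has $d\le64u^{15}$ vertices on each side. Call the vertices on one side *lines*. Split each vertex on the other side into $u$ *sites*, give each site $u^2$ of its edges, and discard the remaining edges. There are $D=ud$ sites, each on $u^2$ lines.

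Splitting does not reduce the girth, so there is no cycle of length at most 8. Consequently:

- (G1) Two sites share at most one line.
- (G2) Three pairwise collinear sites lie on one line.
- (G3) At most one site is collinear with both of two non-collinear sites.

**The matrices.** Label the lines through site $k$ as $\alpha(k,a,i)$, with $(a,i)\in U\times[u]$. The rows are the $M=uD$ pairs $(k,i)$. For a line $\alpha$, let

$$
G_\alpha=\{(k,i):\alpha=\alpha(k,a,i)\text{ for some }a\}.
$$

This set contains exactly one row of each site on $\alpha$. Let $g_\alpha$ be its indicator vector, and let $\mathbf 1_k$ be the indicator of the rows of site $k$. Column $k$ of $X_L$ is

$$
x_{k,L}=\sum_{a\in L}\sum_{i=1}^u g_{\alpha(k,a,i)}-\mathbf 1_k.\tag{7}
$$

It equals $|L|-1$ on the rows of site $k$. By (G1), any other entry is 1 if its row lies in some $G_{\alpha(k,a,i)}$ with $a\in L$, and is 0 otherwise.

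**Proof of (i).** Let $Z$ be a minimum hitting set. Use the binary factors $g_\alpha$ for all lines, and $x_{k,\{a\}}$ for all sites $k$ and all $a\in Z$. If $a\in Z\cap L$, then $x_{k,L}$ equals $x_{k,\{a\}}$ plus a sum of vectors $g_\alpha$ over distinct lines.

**Proof of (ii), Step 1: Making the zeros exact.** We may assume $R\le M$, because $\tau(\mathcal F)D\le M$. Delete zero factors and rescale so that each factor $w_s$ has largest entry 1. All entries of $H$ are then at most $u$.

Set to zero every entry of $W$ and $H$ that is at most $M^{-7/2}$. The entrywise error is now at most

$$
M^{-7}+RuM^{-7/2}\le M^{-7}+M^{-3/2}<1/M.\tag{8}
$$

Every surviving nonzero product of an entry of $W$ and an entry of $H$ exceeds $M^{-7}$. Hence $WH$ now vanishes wherever $X_{\mathcal F}$ does.

**Step 2: Shared factors lie on lines.** A factor is *used at $k$* if it has a positive coefficient in some column $x_{k,L}$. It is *private* if it is used at exactly one site, and *shared* if it is used at two or more. Step 1 implies the following.

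(∗) If a factor used at $k$ is positive in a row of a site $k'\ne k$, then $k$ and $k'$ lie on a common line $\alpha$, and that row belongs to $G_\alpha$.

We claim that a shared factor used at $k$ is supported in $G_\alpha$ for a single line $\alpha$ through $k$. Let $k''$ be another site at which it is used.

Suppose first that $k$ and $k''$ lie on a line $\alpha$. A support row at either of these sites lies in $G_\alpha$, by (∗) applied to the other site. Any further site with a support row is collinear with both. It lies on $\alpha$ by (G2), and the row belongs to $G_\alpha$ by (∗).

Suppose now that $k$ and $k''$ are not collinear. By (∗), every site with a support row differs from both and is collinear with both. By (G3) there is only one such site, and (∗) proves the claim.

**Step 3: Spoiled rows.** Let $E$ be the span of all shared factors and all vectors $g_\alpha$. Let $\Pi$ be the orthogonal projector onto $E$. Call a row $\rho$ *spoiled* if $\Pi_{\rho\rho}>1-1/M$.

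If there are $\sigma\ge1$ spoiled rows, then $\dim E=\operatorname{tr}\Pi>\sigma-\sigma/M\ge\sigma-1$. Thus, with $R_{\rm sh}$ the number of shared factors,

$$
\#\{\text{spoiled rows}\}\le\dim E\le R_{\rm sh}+d.\tag{9}
$$

For an unspoiled row $\rho$, let $e_\rho$ be its unit vector and put $f=(I-\Pi)e_\rho/(1-\Pi_{\rho\rho})$. Then $f\perp E$ and $f_\rho=1$. Also $\|f\|_2^2=1/(1-\Pi_{\rho\rho})\le M$, so $\|f\|_1\le M$.

**Step 4: An unspoiled row yields a hitting set.** Let $\rho=(k,i)$ be unspoiled, with $f$ as above. By (G1), the sets $B_a=G_{\alpha(k,a,i)}\setminus\{\rho\}$, $a\in U$, are pairwise disjoint. Define

$$
\phi_a(v)=\sum_{\rho'\in B_a}f_{\rho'}v_{\rho'},\qquad \Phi(v)=v_\rho+\sum_{a\in U}\phi_a(v).
$$

Thus $\Phi$ is the inner product with $f$ restricted to $S=\{\rho\}\cup\bigcup_aB_a$.

For a line $\alpha=\alpha(k,a,i')$, the set $G_\alpha$ is contained in $S$ if $i'=i$. Otherwise it is disjoint from $S$, by (G1). In both cases $\Phi$ vanishes on every vector of $E$ supported in $G_\alpha$. So $\Phi(g_\alpha)=0$ for every line through $k$. By Step 2, $\Phi$ also vanishes on every shared factor used at $k$. Since $\Phi(\mathbf 1_k)=1$, equation (7) gives $\Phi(x_{k,L})=-1$.

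For $L\in\mathcal F$, let $z_L\ge0$ be the contribution of the private factors of $k$ to column $(k,L)$ of $WH$. From (8) and $\|f\|_1\le M$ we get $\Phi(z_L)<0$. Since $(z_L)_\rho\ge0$, the vector

$$
\phi(z_L)=(\phi_a(z_L))_{a\in U}
$$

is nonzero. If $a\notin L$, then $x_{k,L}$ vanishes on $B_a$, and so does $z_L$. Hence $\phi(z_L)$ is supported in $L$.

Let $R_k$ be the number of private factors of $k$. The vectors $\phi(z_L)$ span a subspace $V\subseteq\mathbb R^U$ of dimension at most $R_k$. Choose a set $Z$ of $\dim V$ coordinates such that restriction to $Z$ is injective on $V$. Each $\phi(z_L)$ is nonzero somewhere on $Z$, so $Z$ meets every $L\in\mathcal F$. Therefore $R_k\ge\tau(\mathcal F)$.

**Step 5: Counting.** Every site has either at least $\tau(\mathcal F)$ private factors or $u\ge\tau(\mathcal F)$ spoiled rows. Summing over sites and using (9),

$$
\tau(\mathcal F)D\le\sum_kR_k+R_{\rm sh}+d\le R+d.\qquad∎
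$$

## Appendix D: Proof of Lemma 2

**The candidate sets.** Choose $n$ independent uniform words $c^i\in[q]^m$. By Hoeffding's inequality, two words agree in more than $(1/q+1/\omega)m$ positions with probability at most $e^{-2m/\omega^2}\le n^{-2}$. Fix words for which no pair does so, and put $C_i=\{(j,c^i_j):j\in[m]\}$.

**Agreement with a small set.** Fix $Z\subseteq U$ with $|Z|\le(r+1-\eta)m$. Let $J$ be the set of positions $j$ for which $Z$ contains at most $r$ pairs $(j,\cdot)$. Then $|J|\ge\eta m/(r+1)$. For $j\in J$, choose an $r$-element set $Z_j\subseteq[q]$ containing the symbols of those pairs. Define

$$
a_i=|\{j\in J:c^i_j\in Z_j\}|/|J|.
$$

We need two bounds on these agreements.

*First, fewer than $\omega$ indices have $a_i>2r/q$.* This is the usual Johnson bound argument. Let $v_i=\mathbf 1_{C_i}-\mathbf 1_U/q$, and let $y$ be the indicator of $\bigcup_{j\in J}\{j\}\times Z_j$. Then $\|v_i\|^2\le m$, $\langle v_i,v_{i'}\rangle\le m/\omega$ for $i\ne i'$, and $\|y\|^2=r|J|$. Also $\langle v_i,y\rangle=(a_i-r/q)|J|$. If $h\ge1$ indices have $a_i>2r/q$, the Cauchy–Schwarz inequality for their sum gives

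$$
(hr|J|/q)^2<r|J|\,(hm+h^2m/\omega).
$$

Hence $1/h+1/\omega>r|J|/(q^2m)\ge\eta/(2q^2)=2/\omega$, so $h<\omega$.

*Second, at most $r$ indices have $a_i>1-1/(2r+2)$.* Otherwise some $r+1$ words would all have their symbols in $Z_j$ at more than $|J|/2$ positions. Two of them agree at each such position. This gives

$$
\frac{\eta m}{2(r+1)}<\binom{r+1}2\frac{2m}q,
$$

which contradicts the lower bound on $q$.

Since $n(2r/q)^t\le1/4$, the indices with $a_i\le2r/q$ contribute at most $1/4$ to $\sum_ia_i^t$. If $t\ge(2r+2)\ln(4\omega)$, then all but $r$ of the other indices together contribute at most $\omega e^{-t/(2r+2)}\le1/4$. In either case there is a set $I_Z$ of at most $\nu$ indices with

$$
\sum_{i\notin I_Z}a_i^t\le1/2.\tag{10}
$$

**A random set.** Independently choose uniform positions $j_1,\ldots,j_t\in[m]$ and uniform $r$-element sets $B_1,\ldots,B_t\subseteq[q]$. Let

$$
L=\bigcup_{s=1}^t\{j_s\}\times([q]\setminus B_s).
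$$

This set is nonempty, and its distribution does not depend on $Z$. Let $\mathcal E_Z$ be the event that $j_s\in J$ and $B_s=Z_{j_s}$ for all $s$. It implies $L\cap Z=\emptyset$, and it has probability at least

$$
\beta=\big(\eta/((r+1)q^r)\big)^t.
$$

Conditional on $\mathcal E_Z$, the positions are independent and uniform in $J$, so $L$ misses $C_i$ with probability $a_i^t$. By (10), with unconditional probability at least $\beta/2$, the set $L$ misses $Z$ and misses at most $\nu$ of the $C_i$.

Draw $\lceil2mq/\beta\rceil$ independent copies of $L$, and let $\mathcal L$ consist of those that miss at most $\nu$ of the $C_i$. Properties (i) and (iii) hold. A fixed $Z$ as above meets all members of $\mathcal L$ with probability at most $e^{-mq}$. There are at most $2^{mq}$ choices of $Z$, so (ii) holds with positive probability. ∎

## Appendix E: Proof of Theorem 3

**Discretization.** In (1) we may assume that the columns of $W$ have unit $\ell_1$ norm. An optimal coefficient vector $h$ for $x$ satisfies $\|Wh\|_2\le\|x\|_2$, because $Wh$ is the projection of $x$ onto a convex cone. Hence $\|h\|_1=\|Wh\|_1\le\sqrt M\|x\|_2$.

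Rounding $W$ to $\mathcal N$ moves $Wh$ by at most $\xi M\|x\|_2$. It therefore increases $\ell_W(x)$ by at most $3\xi M\|x\|_2^2$, and

$$
F_{\mathcal N}\le F_K^\star+\delta\|X\|_F^2/8.\tag{11}
$$

Let $W^\circ\in\mathcal N$ attain $F_{\mathcal N}$. Put $f_j=\ell_{W^\circ}(x_j)$ and $G(\theta)=\sum_j\min\{f_j,\theta\mu_j\}\le F_{\mathcal N}$. Let

$$
D_i=\sum_{j\in S_i\setminus S_{i+1}}\ell_{W_i}(x_j)
$$

be the loss of the samples removed in round $i$. Write $\mu(S)=\sum_{j\in S}\mu_j$.

**Lemma 3.** *If $\Lambda\ge F_{\mathcal N}$, then with probability at least $0.95$, Algorithm 1 satisfies, for all $s\le r$,*

$$
\sum_{i=1}^sD_i+\theta_s\mu(S_{s+1})\le G(\theta_s)+\epsilon\Lambda/2\le2\Lambda.\tag{12}
$$

**Proof:** Put $\zeta=\epsilon\Lambda/(2r)$ and condition on the history before round $i$. The mean of $Y_i(W)$ is

$$
V_i(W)=\sum_{j\in S_i}\min\{\ell_W(x_j),\theta_i\mu_j\}.
$$

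Each nonconstant summand of $Y_i(W)$ lies in $[0,\Delta]$, and the constant ones can be split into such pieces. For a sum $Y$ of this kind with mean $V$, the Chernoff bounds are

$$
\Pr[Y\ge V+y]\le e^{-y^2/(\Delta(2V+y))},\qquad \Pr[Y\le V-y]\le e^{-y^2/(2\Delta V)}.
$$

Write $V^\circ=V_i(W^\circ)\le\Lambda$. The event $Y_i(W^\circ)\ge V^\circ+\zeta/2$ has probability at most

$$
e^{-\zeta^2/(16\Delta\Lambda)}=1/(20r|\mathcal N|).
$$

If $V_i(W)>V^\circ+\zeta$, the event $Y_i(W)\le V^\circ+\zeta/2$ obeys the same bound. Indeed, its deviation $y$ is at least $\zeta/2$, and $V_i(W)\le y+3\Lambda/2$. A union bound shows that, with probability at least $0.95$,

$$
V_i(W_i)\le V_i(W^\circ)+\zeta\quad\text{for all }i.
$$

By definition, $V_i(W_i)=D_i+\theta_i\mu(S_{i+1})$. With $\theta_0=0$, we also have

$$
V_i(W^\circ)\le\theta_{i-1}\mu(S_i)+G(\theta_i)-G(\theta_{i-1}).
$$

Summing over $i\le s$, the terms telescope and give (12). ∎

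**Guessing $\Lambda$.** The clients first report their squared norms, so $\|X\|_F^2$ is known. Run the procedure in parallel for

$$
\Lambda=2^{a-1}\delta\|X\|_F^2,\qquad a=0,\ldots,\lceil\log_2(2/\delta)\rceil.
$$

The smallest guess that is at least $F_{\mathcal N}$ satisfies $\Lambda\le\max\{2F_{\mathcal N},\delta\|X\|_F^2/2\}$. We show below that, with probability at least $0.85$, its run returns $W$ with

$$
F(W)\le F_{\mathcal N}+\epsilon\Lambda/2.\tag{13}
$$

By (11), this is at most $(1+\epsilon)F_K^\star+\delta\|X\|_F^2/2$.

For every output, each client reports its loss rounded down to a multiple of $\delta\|X\|_F^2/(2P)$. The server chooses the output with the smallest reported total. This adds at most $\delta\|X\|_F^2/2$ to the loss, which gives (2). These reports cost $\tilde O(Pb)$ bits.

**Part (a).** Take

$$
\mu_j=\frac1{2N}+\frac{\|x_j\|_2^2}{2\|X\|_F^2},\qquad \theta_i=\Lambda\lambda^i,\qquad \lambda=(6T)^{1/r}.
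$$

The server can compute $\mu_j$ and $p_j$ from an uploaded column.

If $T=N$, then $\theta_r\mu_j\ge3\Lambda$ for every $j$, so (12) forces $S_{r+1}=\emptyset$. If $T=1/\delta$, then $\theta_r\mu_j\ge\|x_j\|_2^2\ge\ell_{W_r}(x_j)$, and again $S_{r+1}=\emptyset$. The output has loss at most $\sum_iD_i$, so (12) gives (13).

The expected number of uploads in round $i$ is at most $\theta_i\mu(S_i)/\Delta$. This is at most $2\lambda\kappa$ when $i=1$ or when (12) holds for $s=i-1$. Let the clients report their sample counts first, and abort a run if the total in a round exceeds $20r\lambda\kappa$. By Markov's inequality, this adds at most $0.1$ to the failure probability.

Each run thus uploads at most $20r^2\lambda\kappa$ columns of $Mb$ bits, together with $\tilde O(Pr)$ bits of counts. Since $\ln|\mathcal N|=\tilde O(MK)$, the stated cost follows.

**Part (b).** Use Algorithm 1 with $r=1$, $\mu_j=1/N$ and $\theta_1=N\Delta/P$. Then $p_j=1/P$, so the data of client 1 have exactly the distribution of the sample. Client 1 computes $W_1$ itself and uploads it.

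When (12) holds, $|S_2|\le2\Lambda N/\theta_1=2P\kappa$. Abort the run if $S_2$ is larger. Otherwise the clients upload all columns in $S_2$, and the server chooses $W_2\in\mathcal N$ to minimize their loss. Then

$$
F([W_1,W_2])\le D_1+\sum_{j\in S_2}f_j\le D_1+\theta_1\mu(S_2)+F_{\mathcal N}-G(\theta_1).
$$

Together with (12), this gives (13). The cost is $\tilde O(P\kappa Mb)=\tilde O(P\epsilon^{-2}M^2Kb)$. ∎
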